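# Factoring One Small Sketch Is Optimal: The Measurement Complexity of Noisy Tensor Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract**—A large tensor can be factored by compressing it, factoring the small sketch, and lifting the result. An iterative method can instead return to the data many times and adapt each measurement to the earlier answers. We ask whether this freedom reduces the number of measurements needed in noise. Consider a rank-one $n\times n\times n$ tensor in Gaussian noise, with signal-to-noise ratio $s=n^{-\beta}$ per entry. For every $3/2<\beta<2$, which is the whole range between the conjectured computational threshold and the statistical threshold, we prove that $s^{-3/2+o(1)}$ linear measurements are necessary and sufficient. Sufficiency comes from factoring one cubic sketch of side about $s^{-1/2}$. Necessity holds for arbitrary linear measurements, unlimited adaptivity and unlimited computation, and it holds even for detecting the signal. The range is sharp, since power iteration beats the cubic sketch when $1<\beta<3/2$.

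## 1 Introduction

There are two main ways to factor a tensor that is too large for one machine. GigaTensor [3] and DFacTo [4] distribute an iterative solver, so that each iteration evaluates new linear functions of the data. PARACOMP [2] and ParaSketch [1] compress every mode, factor the resulting small cubes, and reconstruct the long factors from the short ones.

Yang, Zamzam and Sidiropoulos [1] analyze the second approach without noise. Their experiments show that it breaks down at a higher signal-to-noise ratio (SNR) than a centralized method working on the same sketches. This raises a basic question: at low SNR, is factoring a small cube an efficient use of measurements, or could an adaptive method succeed with far fewer?

We answer this question for the rank-one model of [5]. With per-entry SNR $s=n^{-\beta}$ and $3/2<\beta<2$, we establish the following.

- *Achievability*: One sketch with about $s^{-3/2}$ entries, followed by $6n$ further measurements, recovers the factors.
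- *Optimality*: No algorithm making $s^{-3/2+\eta}$ adaptive linear measurements, for any fixed $\eta>0$, can distinguish the data from pure noise.

The first statement is elementary. The second is the contribution of this paper, and it uses no complexity assumption.

The closest earlier results concern other regimes or more restricted access to the data. Simchowitz, El Alaoui and Recht [7] bound the number of matrix-vector queries needed for spiked matrices. Kacham and Woodruff [8] allow general linear measurements and prove a nearly logarithmic lower bound on the number of rounds for matrices. They note that their method extends to tensors. Dudeja and Hsu [9] study a related streaming model, in which their bound on passes times memory corresponds to $1/s$. The preprint [10] treats vector contraction queries to a symmetric tensor at and above the computational threshold. None of these gives the exponent found here.

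The main difficulty is that $m$ measurements carry about $sm$ nats of information about the factors. If only $1/(sn)$ nats were concentrated on one guess, power iteration could finish the job cheaply. A direct information bound therefore gets no further than $m=1/(s^2n)$. We show that the information stays spread over many candidates until $m$ reaches $s^{-3/2}$.

The proof borrows several ideas. Comparing independent posterior samples is the idea behind the Franz–Parisi method [11]. Splitting a measure into concentrated pieces is related to [12], [13]. Our last step is an inequality form of the state evolution equation [14]. A continuous-time description of adaptive queries also appears in [10].

**Notation.** The symbols $\circ$ and $\otimes$ denote outer and Kronecker products, and tensors are identified with vectors. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_p$ for Schatten norms. The sum of the $\ell$ largest singular values is $\|\cdot\|_{(\ell)}$. For a measure $M$, we write $M(f)=\int f\,dM$. The relation $f\lesssim g$ means $f\le n^{o(1)}g$.

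## 2 Background

### 2.1 Data and measurement model

The data tensor is
$$\mathcal Y=\sqrt s\,x+\mathcal N,\qquad x=a\circ b\circ c\in\mathbb R^{n\times n\times n},\tag{1}$$
where $\mathcal N$ has independent standard Gaussian entries. Put $z=(a,b,c)$ and
$$\mathcal Z=\{z:\ n/2\le |a|^2,|b|^2,|c|^2\le 2n\}.$$
Our upper bound holds for every $z\in\mathcal Z$. For the lower bound, $z$ has the standard Gaussian law $\gamma$ on $\mathbb R^{3n}$, for which $\gamma(\mathcal Z)=1-o(1)$.

**Definition 1. (Adaptive algorithm)** An algorithm with $m$ measurements chooses tensors $q_1,\dots,q_m$ and observes $\langle q_i,\mathcal Y\rangle$. Each $q_i$ may depend arbitrarily on the earlier answers and on internal randomness.

The noise belongs to the data and is drawn only once. Entry sampling, modewise sketching, alternating least squares and gradient descent all fit this definition.

When all of $\mathcal Y$ is available and $s=n^{-\beta}$, recovery is possible for $\beta<2$ and impossible for $\beta>2$. Polynomial-time methods are known for $\beta<3/2$ and are conjectured not to exist for $\beta>3/2$; see [5], [6], [9].

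### 2.2 Probabilistic tools

We use Gaussian concentration, hypercontractivity, and three further known results.

**Proposition 1. (Entropy inequality)** For probability measures $Q,R$, we have $\mathbb E_Qf\le \mathrm{KL}(Q\|R)+\log \mathbb E_Re^f$. In particular, if $\mathbb E_R\,e^{tT-t^2V/2}\le1$ for all real $t$, then
$$(\mathbb E_QT)^2\le 2\,\mathrm{KL}(Q\|R)\,\mathbb E_QV.\tag{2}$$

**Proposition 2. (Gaussian series, [15])** For $d_1\times d_2$ matrices $A_i$ and independent standard Gaussians $g_i$,
$$\mathbb E\Big\|\sum g_iA_i\Big\|\le\sqrt{2\log(d_1+d_2)}\;\max\Big(\Big\|\sum A_iA_i^{\mathsf T}\Big\|,\Big\|\sum A_i^{\mathsf T}A_i\Big\|\Big)^{1/2}.$$

**Proposition 3. (Decoupling, [16], [17])** Let $y,y'$ be independent Brownian motions, and let $F_t$ be a square-integrable matrix process adapted to $y$. For $1<p,r<\infty$,
$$\mathbb E\Big\|\int F_t\,dy'_t\Big\|_p^r\le C_{p,r}\,\mathbb E\Big\|\int F_t\,dy_t\Big\|_p^r,$$
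where $C_{p,r}$ does not depend on the matrix size.

This is Garling's inequality applied to the Schatten classes, which are UMD spaces.

## 3 Main result: optimality of a small sketch

### 3.1 The limit for adaptive measurements

**Theorem 1. (main result)** Fix $\beta>3/2$ and $\eta>0$, and let $s=n^{-\beta}$. Consider any algorithm with at most $s^{-3/2+\eta}$ measurements. The law of its answers under (1), with $z\sim\gamma$, is within total variation distance $o(1)$ of their law under $\mathcal Y=\mathcal N$. If also $\beta<2$, then every unit vector $\hat a$ computed from the answers satisfies $\langle\hat a,a\rangle/|a|\to0$ in probability.

The proof is given in Section 4. We first comment on the scope of the theorem.

**Remark 1.** The theorem remains valid if further rank-one or block terms, independent of $(z,\mathcal N)$, are added under both hypotheses. An algorithm could generate and add those terms itself.

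**Remark 2.** The threshold $3/2$ cannot be lowered. Let $1<\beta<3/2$, take a small $\eta>0$, and keep only enough slabs of the third mode that the first unfolding $R$ has $q\asymp n^{2\beta-1+2\eta}$ columns. The matrix $RR^{\mathsf T}-qI$ has a spike of order $snq$ along $a$. The remaining part has norm $O(\sqrt{nq}+n\sqrt{sq})$, which is smaller by a factor $O(n^{-\eta})$. A bounded number of power steps therefore recovers $a$ with $O(q)$ measurements, and $2\beta-1<3\beta/2$.

### 3.2 Attaining the limit

**Algorithm 1** Sketch, factor and lift

1. Set $L=\lceil s^{-1/2}\log n\rceil$. Draw independent, uniformly random $L\times n$ matrices $U,V,W$ with orthonormal rows, and measure $(U\otimes V\otimes W)\mathcal Y$.
2. Compute a best rank-one approximation of this sketch, with unit factors $\hat u,\hat v,\hat w$.
3. Measure $\mathcal Y(\cdot,V^{\mathsf T}\hat v,W^{\mathsf T}\hat w)$ and the two analogous contractions, and normalize them.
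4. Repeat the three contractions with these new vectors, normalize, and output the result.

**Theorem 2.** Let $0<\beta<2$ and $z\in\mathcal Z$. Algorithm 1 makes $L^3+6n$ measurements in three rounds. With probability $1-o(1)$, it estimates each normalized factor, up to sign, with squared error $O(1/(sn^2))$.

*Proof.* A net argument shows that a Gaussian cube of side $d$ has injective norm $O(\sqrt d)$ with high probability. The signal in the sketch has squared norm of order $sL^3\ge L\log^2n$. A difference of two rank-one tensors has multilinear rank at most two in each mode, so the least squares error in step 2 is $O(\sqrt L)$. Hence $\hat u,\hat v,\hat w$ have absolute correlation $1-o(1)$ with $Ua,Vb,Wc$.

Every contraction of $\mathcal N$ with two unit vectors has squared norm $O(n)$. The signal has squared norm of order $snL^2\ge n\log^2n$ in step 3, and therefore of order $sn^3$ in step 4. ∎

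### 3.3 Complexity analysis

**Corollary 1.** For $3/2<\beta<2$, the smallest number of adaptive linear measurements that permits consistent estimation of the factors is $s^{-3/2+o(1)}=n^{3\beta/2+o(1)}$.

The lifting rounds are needed. With $m$ fixed measurements, the mutual information between $z$ and the answers is at most $\frac m2\log(1+s)$, whereas recovery requires order $n$. Table 1 collects the bounds.

**TABLE 1: Measurements for recovery when $3/2<\beta<2$**

| Method | Rounds | Measurements |
|---|---|---|
| Any fixed sketches | 1 | at least order $n^{1+\beta}$ |
| Algorithm 1 | 3 | $O(n^{3\beta/2}\log^3n)$ |
| Any adaptive algorithm | unlimited | at least $n^{3\beta/2-o(1)}$ |

These bounds count measurements only. Step 2 is not claimed to run in polynomial time.

## 4 A stopped experiment

### 4.1 Normalization

Model (1) is a corner of the same model in any larger dimension. We may therefore increase $n$, keeping $s$ fixed, until
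$$\vartheta:=sn^{3/2}=n^{-\varepsilon+o(1)}.$$
Here $0<\varepsilon<1/8$ is chosen so small that the measurement budget is at most $m:=\lfloor n^{9/4}\rfloor$. Set
$$w=n^{1/4},\qquad K=w^3,\qquad \Lambda=n^{\varepsilon'},\qquad \theta=\Lambda w .$$
Thus $s=\vartheta w^{-6}$, $sm\le\vartheta K$ and $sK^2=\vartheta$.

We write $f\lessapprox g$ if $f\le\Lambda^Cg$ for large $n$, with $C$ an absolute constant. The number $\varepsilon'>0$ is fixed so small that $\Lambda^C\vartheta\le\Lambda^{-2}$ for each of the finitely many such constants below.

We may assume that the algorithm is deterministic and makes exactly $m$ orthonormal measurements. Let $q_t$ be the $i$-th query for $t\in(i-1,i]$. The answers are the unit increments of a process $y$ on $[0,m]$. Under the noise-only law $\mathbb P_0$, this process is a Brownian motion. Given $z$, it has drift $\sqrt s\langle q_t,x\rangle$ and likelihood ratio
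$$Z_t(z)=\exp\Big(\sqrt s\int_0^t\langle q_u,x\rangle\,dy_u-\frac s2\langle x,P_tx\rangle\Big),\qquad P_t=\int_0^tq_uq_u^{\mathsf T}du .$$
The operator $P=P_m$ is a projector of rank $m$, and $P_t\preceq P$.

For a nonempty set $I\subseteq\{a,b,c\}$, let $x_I$ be the outer product of the factors in $I$. Let $P_t^I$ be the partial trace of $P_t$ over the other modes. Then $\operatorname{tr}P^I=m$ and $\|P^I\|\le n^{3-|I|}$. Define the energy
$$E_t(z)=s\sum_{I}\langle x_I,P_t^Ix_I\rangle .$$

### 4.2 Stopping rules

Every $z\in\mathcal Z$ starts active. Let $\tau(z)$ be the time at which it is stopped, or $m$ if this never happens. Put $\tau=0$ outside $\mathcal Z$, and define
$$v_t(z)=\sqrt s\,\langle q_t,x\rangle\mathbf 1\{t\le\tau(z)\},\qquad M_t=\mathbf 1_{\mathcal Z}\,Z_{t\wedge\tau}\,\gamma,\qquad M=M_m .$$
For a set $S$, let $\delta_S$ be the mean of $z$ under the normalized restriction of $M_t$ to $S$. The multiples of $n^{-5}$ are called grid times. At each positive grid time $t$, apply the following rules in order.

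- **R1.** Stop $z$ if $E_t(z)\ge K$ or $Z_t(z)\ge e^K$.
- **R2.** Stop all points if $M_t(1)\ge2$.
- **R3.** While some set $S$ of active points has
$$\Phi(S):=\log M_t(S)+w(|\delta_S|-\theta)\ge0,$$
choose a set maximizing $\Phi$ and stop its points. We call this set a *cluster*.

In addition, stop all points as soon as $y$ moves by $n^{-2}$ from its value at the preceding grid time. Stopped likelihood ratios then change by a factor $1+o(1)$ between grid times. Consequently,
$$M\le2e^K\gamma,\qquad M(1)\le3,\qquad E_\tau\le K+1 .$$

Maximizers in R3 exist by Lyapunov's convexity theorem, and all selections are made measurably. The loop terminates because $M_t(S)\ge e^{-w|\delta_S|}$ and $\mathcal Z$ is bounded. Under $\mathbb P_0$, the measure $M_t$ is a martingale with $dM_t=v_tM_t\,dy_t$.

### 4.3 Proof of the main result

We use four lemmas, whose proofs are in the appendices. The first says that a maximizing set is concentrated around its mean.

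**Lemma 1.** Let $\rho$ be a finite, absolutely continuous measure with bounded support, and let $h\ge1$. Suppose $S$ maximizes $\log\rho(S)+h|\delta_S|$, with means taken under $\rho$. Under the normalized restriction of $\rho$ to $S$, every unit vector $u$ and every $j\ge1$ satisfy
$$\|\langle u,z-\delta_S\rangle\|_{L^j}=O\big(j\sqrt{1+|\delta_S|/h}\big).$$

The second describes the concentration that R3 enforces.

**Lemma 2.** For every $y$ there is a map $z\mapsto\bar z$ with $|\bar z|\le3\theta$ such that
$$M\big(|\langle u,z-\bar z\rangle|^j\big)\le n^9(Cj\sqrt\Lambda)^j\qquad\text{for } |u|=1,\ 1\le j\le\log^2n .$$

The last two show that the rules rarely take effect.

**Lemma 3.** Let $\Omega$ be the supremum of $M\big((\int v_tp_t\,dt)^2\big)$ over unit vectors $p\in L^2[0,m]$. Then $\mathbb E_0\Omega\lessapprox sK$ and $\mathbb E_0M(E_\tau)=O(sm)$.

**Lemma 4.** The total $M$-mass of the clusters has $\mathbb P_0$-expectation $o(1)$.

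*Proof of Theorem 1.* Let $\tilde{\mathbb P}(dy,dz)=\mathbb P_0(dy)M(dz)$. This is the experiment restricted to $\mathcal Z$, with the signal switched off at time $\tau(z)$. It agrees with the true experiment on the event that $z\in\mathcal Z$ is never stopped.

The martingale property and the Cauchy–Schwarz inequality give
$$\operatorname{Var}_0M(1)=\mathbb E_0\int M_t(v_t)^2dt\le\mathbb E_0\int M(v_t)^2dt\le3\,\mathbb E_0\Omega=o(1).$$
So the law of $y$ under $\tilde{\mathbb P}$ is within $o(1)$ of $\mathbb P_0$, and R2 has probability $o(1)$.

By Lemma 3, the energy reaches $K$ with probability $O(\vartheta)$. Given $z$, the stopped log-likelihood is a martingale of quadratic variation at most $K+1$, plus a drift of at most $(K+1)/2$. It therefore reaches $K$ with probability $o(1)$. The rule on the movement of $y$ has exponentially small probability, and Lemma 4 handles R3. This proves the total variation statement.

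Let $n_0$ be the dimension before enlargement, and fix $\zeta>0$. The probability that $|\langle\hat a,a\rangle|\ge\zeta\sqrt{n_0}$ is at most $o(1)+4e^{K-\zeta^2n_0/2}$. This tends to zero when $\beta<2$, because $K\le s^{-1/2}=o(n_0)$. ∎

## 5 Conclusions

Between the computational and statistical thresholds, noisy rank-one factorization requires $s^{-3/2+o(1)}$ linear measurements. One cubic sketch and two lifting rounds attain this exponent, and further adaptivity cannot improve it. The analysis covers three-way tensors with three unrelated factors. It leaves open the boundary case $\beta=3/2$, the subpolynomial factors, and the dependence on a growing rank.

## Appendix A: Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Write $\delta=\delta_S$. Let $S'\subseteq S$ have relative mass $e^{-r}$ and mean $\delta'$. Optimality gives $|\delta'|\le|\delta|+r/h$.

By Lyapunov's theorem, $S$ is also optimal among fractional sets. Removing an infinitesimal fraction of $S'$ and differentiating gives $\langle\delta,\delta'-\delta\rangle\ge-|\delta|/h$. Hence
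$$|\delta'-\delta|^2=|\delta'|^2-|\delta|^2-2\langle\delta,\delta'-\delta\rangle\le 2(r+1)|\delta|/h+r^2/h^2 .$$
Taking $S'=\{z\in S:\langle u,z-\delta\rangle>t\}$ yields an exponential tail on the scale $\sqrt{1+|\delta|/h}$. ∎

*Proof of Lemma 2.* After the rules have been applied at a grid time, every active set has $\Phi<0$. This also holds at time zero, since a set of Gaussian mass $e^{-r}$ has a mean of norm at most $\sqrt{2r}$.

At each grid time, partition the active points by repeatedly extracting a maximizer of $\log M_t(S)+\frac w2|\delta_S|$. Continue until the remaining mass is below $e^{-w^2}$. Each extracted set has score at least $-w^2$. Together with $\Phi(S)<0$, this gives $|\delta_S|\le2\theta+2w\le3\theta$. Lemma 1 then applies on the scale $O(\sqrt\Lambda)$.

Let $\bar z$ be the mean of the set containing $z$ at the last grid time strictly before $\tau(z)$. Put $\bar z=0$ if $z$ lies in the remainder. Between that time and $\tau(z)$, the density at most doubles. Summing over the fewer than $n^8$ grid times proves the bound, since the remainders contribute negligibly. ∎

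## Appendix B: Proof of Lemma 3

Let $H_k\subset L^2(\gamma)$ be the space of polynomials of degree at most $k$. Throughout, $k$ is bounded independently of $n$. For a signed measure $\rho$, define the operator $T_k(\rho)$ on $H_k$ by $\langle p,T_k(\rho)p'\rangle=\rho(pp')$. For $\ell\in\{1,m\}$, put
$$A_k(\ell)=\|T_k(M)\|_{(\ell)},\qquad\alpha_k(\ell)=\mathbb E_0A_k(\ell).$$
Define $V_k:L^2([0,m];H_k)\to L^2(M)$ by $V_kp=\int v_tp_t\,dt$. Note that $\Omega=\|V_0\|^2$.

**Step 1: A crude bound.** Put $\omega=\Lambda^3\sqrt n$. Write
$$\langle z,z'\rangle=\langle\bar z,\bar z'\rangle+\langle z-\bar z,z'\rangle+\langle\bar z,z'-\bar z'\rangle .$$
By Lemma 2, $|\langle z,z'\rangle|\le\omega$ outside a set whose $M\otimes M$-mass is smaller than every inverse power of $n$.

By Mehler's formula, the kernel of the $j$-th Hermite space is the coefficient of $\zeta^j$ in
$$(1-\zeta^2)^{-3n/2}\exp\frac{2\zeta\langle z,z'\rangle-\zeta^2(|z|^2+|z'|^2)}{2(1-\zeta^2)} .$$
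On $\mathcal Z\times\mathcal Z$, Cauchy's estimate bounds this coefficient by $O((|\langle z,z'\rangle|+\sqrt n)^j)$. So the projection of $dM/d\gamma$ onto $H_{2k}$ has norm $O(\omega^k)$. Hypercontractivity gives $\|p^2\|_{L^2(\gamma)}=O(1)$ for unit $p\in H_k$. Therefore
$$A_k(\ell)=O(\ell\,\omega^k).\tag{3}$$

**Step 2: Decoupling.** We claim that
$$\alpha_k(\ell)\le4\ell+n^{o(1)}\,\mathbb E_0\|V_k^*V_k\|_{(\ell)}.\tag{4}$$
Let $W$ project onto the top $\ell$ eigenvectors of $T_k(M)$, and write $W=\mathbb E_0W+\int W'_t\,dy_t$. Put $F_t=T_k(v_tM)$. Its conditional expectation at time $t$ is $T_k(v_tM_t)$. Since $T_k(M_0)\preceq I$, the Itô isometry gives
$$\alpha_k(\ell)\le\ell+\mathbb E_0\int\langle W_t',F_t\rangle dt=\ell+\mathbb E\langle\tilde W,\tilde F\rangle .$$
Here $\tilde W=\int W'_t\,dy'_t$ and $\tilde F=\int F_t\,dy'_t$, with $y'$ an independent Brownian motion.

By duality,
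$$\langle\tilde W,\tilde F\rangle\le\max\big(\|\tilde W\|,\|\tilde W\|_1/\ell\big)\,\|\tilde F\|_{(\ell)} .$$
The dimension of $H_k$ is polynomial in $n$. Apply Proposition 3 once with $p$ large and once with $p$ close to one. This shows that every fixed moment of the maximum is at most $n^{o(1)}$. The second moment of $\|\tilde F\|_{(\ell)}$ is polynomially bounded, because $M$ has mass at most 3 and support in $\mathcal Z$. Truncating the maximum thus gives
$$\alpha_k(\ell)\le\ell+1+n^{o(1)}\,\mathbb E\|\tilde F\|_{(\ell)} .$$

Now fix $y$. Let $\Sigma=\int F_t^2dt$, and let $\Pi$ project onto its top $\ell$ eigenvectors. Jensen's inequality gives $\mathbb E\|\Pi\tilde F\|_1\le\|\Sigma^{1/2}\|_{(\ell)}$. Proposition 2 gives $\ell\,\mathbb E\|(I-\Pi)\tilde F(I-\Pi)\|\lesssim\|\Sigma^{1/2}\|_{(\ell)}$. Hence $\mathbb E\|\tilde F\|_{(\ell)}\lesssim\|\Sigma^{1/2}\|_{(\ell)}$.

Finally, $\Sigma=(\iota^*V_k)(\iota^*V_k)^*$, where $\iota:H_k\to L^2(M)$ is the inclusion and $\iota^*\iota=T_k(M)$. It follows that
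$$\|\Sigma^{1/2}\|_{(\ell)}^2\le A_k(\ell)\,\|V_k^*V_k\|_{(\ell)} .$$
Taking expectations and rearranging proves (4).

**Step 3: Orthogonality of the queries.** Multiplication by $z_i$ equals $\partial_i+\partial_i^*$. So multiplication by $\langle q_t,x\rangle$ is $\sum_{j=0}^3D_t^j$, where $D^j_t$ collects the terms with $j$ derivatives and $3-j$ adjoints. The operator $D_t^j$ changes the Hermite degree by $3-2j$. On $H_k$ it vanishes if $j>k$, and it has norm $O(1)$ by hypercontractivity.

The map $D^jp=\int_0^mD^j_tp_t\,dt$ has squared norm $O(d_j)$, where $(d_0,d_1,d_2,d_3)=(1,n,n^2,m)$. For $j=3$, this follows from Cauchy–Schwarz. For $j\le2$, it follows from three facts:

- The map $p\mapsto\int q_t\otimes p_t\,dt$ is a contraction, by Bessel's inequality.
- The map $(R_i)\mapsto\sum\partial_i^*R_i$ has squared norm $O(1)$ on polynomials of bounded degree.
- The map $(R_i)\mapsto\sum\partial_iR_i$ has squared norm $O(n)$ on such polynomials.

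To account for stopping, split $[0,\tau(z)]$ into at most one dyadic interval from each of $O(\log n)$ levels, and a remainder of length at most $n^{-5}$. Let $D^j_\Delta$ denote integration over the interval $\Delta$. Take orthonormal $p^1,\dots,p^\ell$, and let $\Delta$ range over one level. The positive operator
$$\sum_{i}\sum_\Delta(D^j_\Delta p^i)(D^j_\Delta p^i)^{\mathsf T}$$
has trace $O(\ell d_j)$. Its norm is at most $\|\sum_\Delta D^j_\Delta D_\Delta^{j*}\|=\|D^j\|^2=O(d_j)$. Its pairing with $T_{k+3-2j}(M)$ is therefore $O(d_jA_{k+3-2j}(\ell))$. The remainders contribute only $O(\ell n^{-5}A_{k+3-2j}(1))$. Cauchy–Schwarz over the levels gives
$$\|V_k^*V_k\|_{(\ell)}\lesssim sA_{k+3}(\ell)+snA_{k+1}(\ell)+sn^2A_{k-1}(\ell)+smA_{k-3}(\ell),\tag{5}$$
where the terms with $j>k$ are omitted.

For $k=3$ we need two improvements of the third term.

- If $\ell=m$, it can be replaced by $smn\,A_2(1)$. Indeed, $D_t^2$ has squared Hilbert–Schmidt norm $O(n)$ on $H_3$, so the positive operator above has trace $O(mn)$.
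- If $\ell=1$, it can be replaced by $KA_1(1)+O(sm)$. Substitute $\partial_i^*=z_i-\partial_i$ in $D^2_t$. This leaves copies of $D^3_t$ and three terms such as $\sum q_{t,ijl}\,a_i\,\partial_{b_j}\partial_{c_l}$. By Cauchy–Schwarz, the contribution of such a term to $V_3p$ has square at most $E_\tau(z)\int|\nabla^2p_t|^2dt$. For unit $p$, its $M$-integral is $O(KA_1(1))$.

**Step 4: Solving the recursion.** Normalize the quantities $\alpha_k(\ell)$ by the following weights.

| Quantity | Weight |
|---|---|
| $\alpha_1(1)$ | $1$ |
| $\alpha_2(1)$ | $\omega$ |
| $\alpha_k(1)$, $k\ge3$ | $\Lambda K\omega^{k-3}$ |
| $\alpha_k(m)$, $k\ge3$ | $m\,\omega^{k-3}$ |

Let $\alpha^*_k$ be the largest normalized quantity of degree at most $k$. For the unlisted quantities, which have $k\le2$, use $\alpha_k(\ell)\le\dim H_k=O(n^k)$.

Each of $s\omega^3$, $sn\omega$, $sn^2/\omega$ and $sm/K$ is $\lessapprox\vartheta$, and $\Lambda K\le\omega^2$. Substituting into (4) and (5), with the two improvements, gives
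$$\alpha_k^*\le O(1)+n^{o(1)}\Lambda^{-1}\alpha^*_{k+3}.$$
By (3), $\alpha_k^*=O(\omega^3)$ for every fixed $k$. Iterating $O(1/\varepsilon')$ times yields $\alpha^*_3=O(1)$.

Now (5) with $k=0$ gives $\mathbb E_0\Omega\lesssim s\alpha_3(1)\lessapprox sK$. For the energy, on $\mathcal Z$ we have
$$\langle x_I,P^Ix_I\rangle\le4\big\langle x,\,n^{|I|-3}(P^I\otimes \mathrm{Id})\,x\big\rangle .$$
The operator on the right has norm at most one and trace $m$. The entries of $x$ are orthonormal in $H_3$. Hence $\mathbb E_0M(E_\tau)=O(s\alpha_3(m))=O(sm)$. ∎

## Appendix C: Proof of Lemma 4

Suppose that the expected cluster mass is at least $1/\log n$ along a subsequence. We first show that the cluster means point in many directions, so the queries cannot align with most of them. We then show that a cluster without such alignment cannot have as large a mean as R3 requires.

### C.1 Selecting a family of clusters

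For a cluster $S$, let $\nu$ be the normalized restriction of $M$ to $S$. Write
$$\delta=\mathbb E_\nu z=(\delta_a,\delta_b,\delta_c),\qquad e=z-\delta,\qquad\mu=\mathbb E_\nu x,\qquad\mu_{bc}=\mathbb E_\nu\, b\circ c .$$
Rule R3 gives $|\delta|\ge\theta-1$ and $M(S)\ge e^{-w|\delta|}$. Thus $|\delta|^2/2\le\mathrm{KL}(\nu\|\gamma)\le K+w|\delta|$. It follows that $|\delta|^2=O(K)$ and $\nu\le e^{O(K)}\gamma$.

Dyadic pigeonholing gives numbers $J,G$ and an event $\mathcal E$ with $\mathbb P_0(\mathcal E)\ge\log^{-4}n$. For $y\in\mathcal E$, the clusters with
$$J\le|\delta|^2<2J,\qquad G\le1+s|P\mu|^2<2G$$
have total mass at least $\log^{-4}n$. We call these clusters *the family*, and sample from any subfamily in proportion to mass.

By Lemma 3, Markov's inequality and Doob's inequality, we may also require on $\mathcal E$ that $\Omega\lessapprox sK$ and $\sup_t\gamma(Z_t)\le n$. Put
$$B=w\sqrt J,\qquad\lambda=\sqrt J/w,\qquad g=J/w,\qquad\kappa=snK=\vartheta w .$$
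Then
$$B\lambda=J,\qquad B^2=Kg,\qquad\Lambda/2\le\lambda=O(\sqrt w),\qquad\kappa\le\vartheta g,\qquad\theta^2\lessapprox B .$$
Every cluster in the family has mass at least $e^{-2B}$.

**Lemma 5.** Each cluster in the family has the following properties.

(a) Its covariance has norm $O(\lambda)$. It is also the sum of a matrix of norm at most 4 and a matrix of nuclear norm $O(K)$.

(b) For $j\le4$, the expected outer product of any $j$ vectors chosen from $e_a,e_b,e_c$, with repetition allowed, has squared norm $O(n^{j/2})$.

(c) For every linear map $T:\mathbb R^{n^2}\to\mathbb R^{n^3}$,
$$\mathbb E_\nu|T(b\circ c)|^2\lesssim\mathbb E_\nu|T(b\circ\cdot)|^2+\mathbb E_\nu|T(\cdot\circ c)|^2+|T|^2+K^2\|T\|^2 .$$

*Proof.* (a) The norm bound is Lemma 1. The covariance eigenvalues $\sigma_i$ satisfy $\sum(\sigma_i-1-\log\sigma_i)\le2\,\mathrm{KL}(\nu\|\gamma)$. Hence $\sum(\sigma_i-4)_+=O(K)$.

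(b) The seminorm $N(u)=\|\langle u,e_a\rangle\|_{L^j(\nu)}$ is $O(\sqrt\lambda)$-Lipschitz and has Gaussian mean $O(\sqrt n)$. Gaussian concentration and $\nu\le e^{O(K)}\gamma$ give
$$\|N(a)\|_{L^j(\nu)}=O(\sqrt n+\sqrt{K\lambda})=O(\sqrt n).$$
The same bound holds for $N(e_a)$, by convexity. So independent copies satisfy $\|\langle e_a,e_a'\rangle\|_{L^j}=O(\sqrt n)$, and likewise in the other modes. The squared norm in question is the expected product of $j$ such inner products. Hölder's inequality completes the bound.

(c) Let $\Pi_b$ be the spectral projector of the quadratic form $u\mapsto|T(u\circ\cdot)|^2$ onto its eigenvalues above $|T|^2/K$. Define $\Pi_c$ similarly. Both have rank at most $K$, so $\mathbb E_\nu|T(\Pi_bb\circ\Pi_cc)|^2=O(K^2\|T\|^2)$.

Consider the matrix $T_c=T((I-\Pi_b)\cdot\circ\,c)$. Proposition 2 gives $\mathbb E_\gamma\|T_c\|\lesssim|T|/\sqrt K+\|T\|$. Apply Gaussian concentration first in $c$ and then in $b$. Outside a set of $\nu$-probability $e^{-K}$,
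$$\|T_c\|\lesssim|T|/\sqrt K+\sqrt K\|T\|,\qquad|T_cb|\lesssim|T(\cdot\circ c)|+\sqrt K\|T_c\| .$$
The exceptional set is negligible because $\nu$ is supported in $\mathcal Z$. The remaining term $T(\Pi_bb\circ(I-\Pi_c)c)$ is handled symmetrically, using $|T(\Pi_bb\circ\cdot)|\le|T(b\circ\cdot)|$. ∎

### C.2 Cluster means have no short common description

Let $R$ be the law under which $z_1,z_2,\dots$ are finitely many independent samples from $\gamma$, and $y$ has drift $\sum_iv_t(z_i)$. Suppose a law $Q$ has density at most $e^D\prod_iZ_{\tau(z_i)}(z_i)$ with respect to the product of $\mathbb P_0$ and these Gaussian laws. Expanding the square in Girsanov's formula gives
$$\mathrm{KL}(Q\|R)\le D+\sum_{i<j}\mathbb E_Q\int v_t(z_i)v_t(z_j)\,dt.\tag{6}$$

**Lemma 6.** After removing a set of probability at most $1/n$ from $\mathcal E$, the following holds for every $y\in\mathcal E$. Take a subfamily of relative mass at least $p\ge n^{-2}$, and integers $2J\le h\le\ell\le n^2$. Take a list of $\ell$ vectors of norm at most $n$. For each cluster $S$ in the subfamily, let $u_S$ be a combination of at most $h$ list vectors, with coefficients in $[-n,n]$ and $|u_S|\le1$. Then
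$$\mathbb E_S\langle u_S,\delta_S\rangle^2\lesssim B+\sqrt{hG}+\Lambda^C\sqrt{\kappa\ell/p}\,.$$

*Proof.* Fix $h,\ell$ and dyadic values of $p$ and $\rho\in[1,2J]$. Suppose that choices making the left side at least $\rho$ exist on an event $\mathcal E'\subseteq\mathcal E$ of probability at least $n^{-6}$. It suffices to bound $\rho$, since a union bound then covers all parameters.

Define $Q$ as follows. Draw $y$ from $\mathbb P_0(\cdot\mid\mathcal E')$. Draw $r=\lceil n\ell/h\rceil$ independent clusters from the subfamily, and then draw a group of $k$ independent points from each.

In (6) we can take $D=O(rkB)$. Two points of one group contribute at most $2G$, because all points of a cluster have the same stopping time. Let $\mathcal U$ be the union of the subfamily. By the definition of $\Omega$, two points of different groups contribute
$$\int\Big(\frac{M(v_t\mathbf 1_{\mathcal U})}{M(\mathcal U)}\Big)^2dt\le\frac{\Omega}{M(\mathcal U)}\lessapprox\frac{sK}p .$$

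Round the list entries and the coefficients to multiples of $n^{-10}$, which has a negligible effect. There are then $e^{O(n\ell\log n)}$ lists, each with $e^{O(h\log n)}$ admissible combinations $u$ satisfying $|u|^2\le2$. Let $\sigma_i$ be the sum of the points in group $i$, and put
$$f=\max_{\text{lists}}\ \sum_{i=1}^r\max_u\frac{\langle u,\sigma_i\rangle^2}{8k}.$$
Replacing maxima by sums gives $\log\mathbb E_Re^f\lesssim n\ell+rh\le2rh$. Jensen's inequality gives $\mathbb E_Qf\ge rk\rho/16$. Proposition 1 therefore yields
$$\rho\lesssim B+\frac hk+kG+\frac{k\Lambda^C\kappa\ell}{hp}.$$
Since $h\ge\rho$, we can choose an integer $k=n^{o(1)}h/\rho$ that absorbs the second term into the left side. Then $\rho^2\lesssim B\rho+hG+\Lambda^C\kappa\ell/p$. ∎

Taking an orthonormal basis as the list, we obtain a bound for every projector $\Pi$ of rank at most $k$, where $K\le k\le n$:
$$\mathbb E_S|\Pi\delta_S|^2\lesssim B+\sqrt{k(G+\Lambda^C\kappa)}.\tag{7}$$
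The projector may depend on $y$.

### C.3 The queries cannot align with most clusters

**Lemma 7.** We have $G\lessapprox\vartheta g$. Moreover, each $y\in\mathcal E$ has a subfamily of relative mass at least $1/2$ with the following property. For every $H\succeq0$ with $\|H\|\le n$ and $\operatorname{tr}H\le m$,
$$s\,\mathbb E_S\langle\delta_a\circ\delta_b,H(\delta_a\circ\delta_b)\rangle\lessapprox\vartheta J.\tag{8}$$
The same holds for the other two pairs of modes.

*Proof.* Fix $y\in\mathcal E$ and put $\tilde B=B+\sqrt{KG}$. By Lemma 5(b),
$$|\mu-\delta_a\circ\delta_b\circ\delta_c|^2=O(Jn).\tag{9}$$
In particular $G=O(1+sJ^3)=O(K)$, so $\tilde B=O(K)$.

*Splitting the means.* Write $\delta=\bar\delta+\delta^r$, where $\bar\delta=\mathbb E_\nu\bar z$. Then $|\bar\delta|\le3\theta$ and $|\delta^r|^2=O(J)$. Lemma 2 and Jensen's inequality give, for every unit vector $u$,
$$|\langle u,\delta^r\rangle|\lessapprox1\quad\text{except on a fraction } n^{-10}\text{ of the family.}\tag{10}$$

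In each mode, split $\delta^r=\delta^0+\delta^1$. Here $\delta^0$ is the projection onto the top $\lceil K\rceil$ eigenvectors of that mode's second moment matrix $\mathbb E_S\,\delta^r\delta^{r\mathsf T}$. By (7), the top $k$ eigenvalues sum to $\lessapprox\tilde B\sqrt{k/K}$ for $k\ge K$. Hence the $k$-th eigenvalue is $\lessapprox\tilde B/\sqrt{kK}$.

Using Markov's inequality, pass to a subfamily of relative mass at least $1/2$ on which $|\delta^0|^2\lessapprox\tilde B$. Draw two independent clusters from it. In a given mode, let $X_0$ and $X_1$ be the inner products of their $\delta^0$ parts and of their $\delta^1$ parts. Summing the squared eigenvalues and using (10), we get
$$\mathbb EX_1^2\lessapprox\tilde B^2/K,\qquad X_0^2\lessapprox\tilde B,\qquad X_1^2\lessapprox J.\tag{11}$$
The last two bounds fail with probability $O(n^{-10})$, which is negligible below.

*The tail of $X_1$.* For a sufficiently large absolute constant $C_0$, we claim that
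$$p:=\mathbb P(X_1^2\ge\xi)\lessapprox\kappa J/\xi^2\qquad\text{when }\Lambda^{C_0}\tilde B\le\xi\lessapprox J.\tag{12}$$
This is immediate if $p<1/n$. Otherwise, call two clusters neighbors when $X_1^2\ge\xi$. Dyadic pigeonholing gives $p_1$ and $p_2\ge p/2$ with $p_1p_2\gtrsim p$, such that a fraction $p_1$ of the clusters each have neighbors of relative mass at least $p_2$.

Set $h=\lceil2J\rceil$. Form a list from the vectors $\delta^1$ of $\ell=\lceil16h/p_2\rceil$ random clusters. Fix a cluster with many neighbors. With probability at least $3/4$, the list contains $h$ of its neighbors. Let $u$ be the sum of the first $h$ such vectors, with signs chosen so that $\langle u,\delta^1\rangle\ge h\sqrt\xi$.

The summands are independent, and by (10) their common mean has norm $\lessapprox1$. Thus $\mathbb E|u|^2\lessapprox hJ+h^2\lessapprox h^2$. Some fixed list therefore achieves $\xi\lessapprox\langle u/|u|,\delta^1\rangle^2$ for half of the clusters with many neighbors.

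Since $|\delta-\delta^1|^2\lessapprox\tilde B$ and $C_0$ is large, the same holds with $\delta$ in place of $\delta^1$. Lemma 6 now gives $\xi\lessapprox\tilde B+\sqrt{\kappa J/(p_1p_2)}$. This proves (12).

*Bounding $G$.* Consider a product of three inner products, one from each mode, with at least one of type $X_1$. On the event that all three squares are at most $\Lambda^{C_0}\tilde B$, use the second moment in (11). Otherwise the largest factor is of type $X_1$, and (12) bounds its sixth moment on this event by $\lessapprox\kappa J^2$. The product therefore has second moment $\lessapprox\tilde B^4/K+\kappa J^2$.

For a random vector $f$ and an independent copy $f'$,
$$\mathbb E\langle f,Hf\rangle\le|H|\,\big(\mathbb E\langle f,f'\rangle^2\big)^{1/2}.\tag{13}$$
Expand $\delta_a\circ\delta_b\circ\delta_c$ using $\delta=\bar\delta+\delta^0+\delta^1$. Bound the terms containing $\bar\delta$, and the term with three factors $\delta^0$, by their norms. Apply (13) with $H=P$ to the other terms. Together with (9), this gives
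$$G\lessapprox1+sJn+s\theta^2J^2+s\tilde B^3+s\sqrt m\,\big(\tilde B^2/\sqrt K+\sqrt\kappa\,J\big).$$

Recall that $s=\vartheta w^{-6}$, $m\le w^9$ and $J,\tilde B=O(w^3)$. Every term is thus $\lessapprox\vartheta(g+\tilde B^2/K)\lessapprox\vartheta(g+G)$. We conclude that $G\lessapprox\vartheta g$ and $\tilde B\le2B$.

*Pairs of modes.* Use the same expansion, together with (11), (13) and $|H|^2\le mn$. The left side of (8) is
$$\lessapprox sn\theta^2J+snB^2+s\sqrt{mn}\,\sqrt{gJ}\lessapprox\vartheta J .\qquad∎$$

### C.4 A cluster without alignment has a small mean

In mode $a$, let $\Gamma$ be the spectral projector of $P^a$ onto its eigenvalues at most $m/K$. Then $I-\Gamma$ has rank at most $K$. Put
$$u=\Gamma\delta_a,\qquad d=\delta_a-u .$$
By (7) and Lemma 7, $\mathbb E_S|d|^2\lesssim B$.

Apply (8) to $P^{ab},P^{ac},P^{bc}$, and also to $P^{ab},P^{ac}$ compressed by $\Gamma$ in mode $a$. Do the same with the other modes in the role of $a$. By Markov's inequality, each $y\in\mathcal E$ has one cluster satisfying all these bounds.

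Restrict to an event $\mathcal E'\subseteq\mathcal E$ of probability at least $n^{-8}$ on which this cluster has a fixed stopping time $t$. After relabeling the modes, we may also assume on $\mathcal E'$ that $|\delta_a|^2\ge J/3$.

For this cluster, $|\mu_{bc}|^2=O(J^2+n)=O(J^2)$. We record three estimates:
$$\begin{aligned}
U_0&:=s|P(u\circ\mu_{bc})|^2=O(sJ^3)=O(\vartheta J^2/K),\\
U_1&:=s\langle\mu_{bc},P^{bc}\mu_{bc}\rangle\lessapprox\vartheta J+sn^2\lessapprox\vartheta J,\\
U_2&:=s\,\mathbb E_\nu|P(u\circ b\circ c)|^2\lessapprox\vartheta\lambda J.
\end{aligned}\tag{14}$$
For the last one, apply Lemma 5(c) to $T=P(u\circ\cdot)$. We have $s|T|^2=O(\vartheta J)$ by the choice of $\Gamma$, and $sK^2\|T\|^2=O(\vartheta J)$. Lemma 5(a) gives
$$\mathbb E_\nu|T(b\circ\cdot)|^2\le|T(\delta_b\circ\cdot)|^2+O(\lambda)|T|^2,$$
and (8) bounds the first term on the right. The same applies to $c$.

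**The mean is determined by the likelihood gradient.** Consider the probability measure proportional to $Z_t\gamma$. Given $(b,c)$, the vector $a$ is Gaussian under this measure. Hence $\langle u,a-\nabla_a\log Z_t\rangle$ is conditionally a centered Gaussian with variance at most $|u|^2+s|P(u\circ b\circ c)|^2$.

The divergence of $\nu$ from this measure is at most $2B+\log n$. By (2),
$$|u|^2\le\mathbb E_\nu\langle u,\nabla_a\log Z_t\rangle+O\big(\sqrt{B(J+U_2)}\big).\tag{15}$$
The error term is $o(J)$, because $B=J/\lambda$.

**Testing the gradient against the noise.** Let $k=\lceil K/B\rceil$, and define $Q$ as follows. Draw $y$ from $\mathbb P_0(\cdot\mid\mathcal E')$. Given $y$, independently draw $z_1,\dots,z_k,z_1',\dots,z_k'$ from $\nu$ and $\chi_1,\dots,\chi_k$ from $N(d,I)$.

Extend $R$ by independent standard Gaussian vectors $\chi_i$ that do not affect $y$. Then (6) gives
$$\mathrm{KL}(Q\|R)\lesssim kB+k\,\mathbb E|d|^2+k^2G\lesssim K .$$
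Define
$$F=\Big(\frac1k\sum_i(a_i'-\chi_i)\Big)\circ\Big(\frac1k\sum_ib_i\circ c_i\Big),\qquad\mathcal T=\sqrt s\int_0^t\langle q_r,F\rangle\,d\xi_r,$$
where $\xi$ is $y$ minus the integrated drifts of all $2k$ points.

Under $R$, and given the sampled vectors, $\xi$ is a Brownian motion. So (2) applies to $\mathcal T$ with $V=s\langle F,P_tF\rangle$.

Under $Q$, and given $y$, the two factors of $F$ are independent. The first has mean $u$ and covariance of norm $O(\lambda/k)$. The second has mean $\mu_{bc}$. Since $E_t\le K$ on the cluster,
$$\mathbb E_Q[V\mid y]=O\Big(U_0+\frac{U_2}k+\frac{\lambda U_1}k+\frac{\lambda K}{k^2}\Big).$$
Combining this with (2) and (14) gives
$$(\mathbb E_Q\mathcal T)^2\lesssim J^2\big(\Lambda^C\vartheta+1/\lambda\big),\qquad\text{so}\qquad\mathbb E_Q\mathcal T=o(J).\tag{16}$$

On the other hand, expanding the drifts in $\xi$ gives
$$\mathbb E_Q[\mathcal T\mid y]=\mathbb E_\nu\langle u,\nabla_a\log Z_t\rangle-(2k-1)s\langle u\circ\mu_{bc},P_t\mu\rangle-s\,\mathbb E_\nu\langle e_a\circ\mu_{bc},P_tx\rangle.\tag{17}$$
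The middle term is $O(k\sqrt{U_0G})=O(\sqrt\vartheta\,J)$.

To bound the last term, let $f_i$ be the coordinate vectors and put $\Theta_i=P_t(f_i\circ\mu_{bc})$. These vectors lie in the range of $P$ and satisfy $s\sum_i|\Theta_i|^2\le U_1$. The term equals $s\sum_i\langle\Theta_i,\mathbb E_\nu\,e_{a,i}\,x\rangle$. Expand
$$x=(\delta_a+e_a)\circ(\delta_b+e_b)\circ(\delta_c+e_c),$$
and sort the summands by their number of factors $e$.

- *No factor $e$.* The contribution is zero, since $e_a$ is centered.
- *One factor $e$.* The contribution involves two means and one block of the covariance. Split that block as in Lemma 5(a). The part of bounded operator norm contributes $\lessapprox\sqrt{U_1\cdot\vartheta J}$, by Cauchy–Schwarz and (8). The part of nuclear norm $O(K)$ contributes $O(sK|\mu_{bc}|J)=O(\vartheta J)$.
- *Two or three factors $e$.* Lemma 5(b) bounds the contribution by $O\big(\sqrt{U_1\,s(Jn^{3/2}+n^2)}\big)$.

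Each of these bounds is $\lessapprox\vartheta J$.

Average (15) and (17) over $\mathcal E'$ and use (16). This gives $\mathbb E_Q|u|^2=o(J)$. We also have $|d|^2\lesssim B=J/\lambda$, so $|d|^2=o(J)$. These two bounds contradict $|u|^2+|d|^2=|\delta_a|^2\ge J/3$, and Lemma 4 follows. ∎
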